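# Average-Case Hardness of Training-Time Attacks against $k$-Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Vartanian, Rosenbaum and Alfeld showed that optimally inserting points into the training set of a $k$-Nearest Neighbor classifier ($k$NN) is NP-hard. They asked whether a defense can work by raising the attacker's computational burden. This requires hardness on typical data, and we find it in one of their own benchmarks: Gaussian data under the $\ell_\infty$ norm.

For $m$ training points in dimension $d=(\ln m)^a$ with $4/3<a<2$, we determine the optimal score asymptotically and give a linear-time attack that achieves half of it. For a polynomial range of target pool sizes, doing better is equivalent to Karp's problem of beating the greedy independent set in a random graph. After a monotone rescaling of the features, this extends to every $a>1$. Under an exponential form of Karp's conjecture, the attacker then needs time $\exp(d^{1-\varepsilon})$, essentially the cost of exhaustive search. Unconditionally, no symmetric norm postpones the complete failure of the classifier to a higher dimension than $\ell_\infty$ does.

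## 1 Introduction

An attacker who adds labeled points to a training set can change what $k$NN predicts on a chosen pool of targets. Vartanian, Rosenbaum and Alfeld (2022), henceforth VRA, proved that the best such attack is NP-hard to compute, by a reduction from maximum independent set. Their third open problem asks for an effective defense that makes attacks expensive to find.

Worst-case hardness does not supply one, because the defender does not choose the data. Indeed, VRA's synthetic experiments suggest that random data are easy to attack. At $d=32$, one inserted point flips all ten targets in three of their four settings. The exception is Gaussian data under $\ell_\infty$, with an average score of 8.86. We show that this setting is also exceptional asymptotically. Our contributions are:

1. We give reductions in both directions between attacking these random instances and finding independent sets in Erdős–Rényi graphs. We also prove, without any conjecture, that an attacker who beats half the optimum must be unstable under very small changes to the data.
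2. We determine the optimal score and give a linear-time attack that achieves half of it. Thus the hardness factor of two cannot be improved.
3. We obtain a positive answer to VRA's question for independent features, conditional on Karp's conjecture. We also find the exact limit of defending by the choice of a symmetric norm. For Gaussian data it lies at $d\asymp\ln^2 m\,\sqrt{\ln\ln m}$, and $\ell_\infty$ attains it.

Section 2 gives the model and its geometry. Section 3 proves hardness, Section 4 presents the attack, and Section 5 turns to defense. Sections 6 and 7 discuss related work and open problems. The remaining proofs are in the appendix.

## 2 Problem Setup

### 2.1 Learner Model

Fix an odd $k$ and let $k'=\lceil k/2\rceil$. The learner predicts the majority label among the $k$ nearest training points, with distance ties broken against the attacker. It uses $\ell_\infty$ unless stated otherwise.

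Fix $\alpha>1$ and let $\mu$ have density proportional to $e^{-|x|^\alpha/\alpha}$. The case $\alpha=2$ is VRA's `Normal` benchmark. The training set consists of $m$ independent points from $\mu^d$, labeled $y^-$. Other classes may be present if they lie far away. We let $m\to\infty$ with
$$L=\ln m,\qquad d=L^{a+o(1)},\qquad a>1\text{ fixed}.$$
"With high probability" (w.h.p.) means with probability $1-o(1)$.

### 2.2 Threat Model

The target pool consists of $n\le L^{O(1)}$ further independent points $z_1,\dots,z_n$ from $\mu^d$. The attacker sees all the data and inserts $b=\beta k'$ points labeled $y^+$, where $\beta$ is a fixed positive integer. The *score* is the number of targets then classified as $y^+$, and OPT is its maximum.

An attacker is *local* if it reads only the targets and their $k$ nearest training points. These determine the score of every attack, and VRA's algorithms need nothing else.

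Running times count real arithmetic operations, evaluations of the distribution function of $\mu$, and draws from standard one-dimensional distributions, including $\mu$ restricted to an interval.

### 2.3 Geometric View

The *influencing region* of $z_i$ is the open cube centered at $z_i$ whose radius $r_i$ is the distance to the $k'$-th nearest training point. A point in this cube *covers* $z_i$. A target flips exactly when at least $k'$ inserted points cover it. Hence some inserted point covers at least $\mathrm{score}/\beta$ targets.

For independent $X,X'\sim\mu$, write $T_1(x)=\Pr(|X|>x)$ and $T_2(x)=\Pr(|X-X'|>x)$. Define $R$, $\lambda$ and $q$ by
$$dT_2(R)=L,\qquad \lambda=dT_1(R),\qquad q=dT_2(2R).$$
All radii will be close to $R$. The origin then covers a target with probability about $e^{-\lambda}$, and two regions meet with probability about $e^{-q}$. Put
$$\kappa=2^{\alpha-1},\qquad \theta=\kappa(a-1),\qquad \eta=1/\ln L,\qquad R_\pm=R\pm\eta R^{1-\alpha}.$$

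**Lemma 1.** Let $\rho=(1+o(1))R$ and fix $t,\zeta>0$.

(a) $T_1(t\rho)=L^{-t^\alpha\theta+o(1)}$ and $T_2(t\rho)=L^{-t^\alpha(a-1)+o(1)}$. In particular, $\lambda=L^{a-\theta+o(1)}$ and $q=L^{a-2\theta+o(1)}$.

(b) $dT_2(R_\pm)=(1\mp(1+o(1))\eta/\kappa)L$. Also $dT_1(R_\pm)\sim\lambda$ and $dT_2(2R_\pm)\sim q$.

(c) Given $|X-X'|>2\rho$, the probability that $\max(|X|,|X'|)>(1+\zeta)\rho$ is $L^{-\Omega(1)}$.

**Lemma 2.** W.h.p. the following hold for every target $z$.

(a) Every training point differs from $z$ by more than $R_-$ in at least $\sqrt L$ features.

(b) The cube of radius $R_+$ about $z$ has measure at least $L^2/m$ and contains at least $k$ training points.

In particular, $R_-<r_i\le R_+$ for all $i$.

For $\rho\in\{R_-,R_+\}$, two numbers *conflict* if they differ by more than $2\rho$. A set of targets is *$\rho$-compatible* if no two of them conflict in any feature. On the event of Lemma 2:

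- The targets covered by any one point are $R_+$-compatible.
- Any $R_-$-compatible set is covered by the center of its bounding box.

Conflicts almost always occur one at a time.

**Lemma 3.** For each $\delta>0$ there is $c>0$ such that the following hold for large $m$ and any collection of at most $L^{\theta-\delta}$ independent draws from $\mu$.

(a) Given that a specified pair conflicts, some other pair conflicts with probability at most $L^{-c}$.

(b) The probability that none of $P$ specified distinct pairs conflicts is $\exp\big(-(1+O(L^{-c}))PT_2(2\rho)\big)$.

We say that the parameters lie *in the window* if
$$\theta<a,\qquad q=O(1),\qquad \Delta:=nq\to\infty.$$
We then set
$$s=\frac{\ln\Delta}{q}.$$
In the window, $a\le2\theta$, $s\to\infty$, $s=o(n)$ and $s\le L^{2\theta-a+o(1)}$. Consequently, Lemma 3 applies to any $O(s)$ draws, and $s\ln\Delta=o(d)$. Section 4 shows that $\mathrm{OPT}\sim2\beta s$.

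## 3 Proof of Hardness

Write $\mathbb G(q)$ for the random graph $G(n,1-e^{-q})$. Its largest independent set has size about $2\ln(nq)/q$, and the greedy algorithm finds half of that. Karp (1976) asked whether a polynomial-time algorithm can do better in $\mathbb G(\ln2)=G(n,1/2)$. We use the following form of the conjectured negative answer.

**Conjecture K.** Let $q=O(1)$ and $nq\to\infty$, and fix $\varepsilon>0$. A randomized algorithm running in time $\mathrm{poly}(n)\exp(q^{-(1-\varepsilon)})$ finds an independent set of size $(1+\varepsilon)\ln(nq)/q$ in $\mathbb G(q)$ with probability $o(1)$.

For constant $q$ this is Karp's problem. For sparse graphs it is a stronger, exponential-time assumption, in line with the low-degree lower bounds of Wein (2022) and Huang and Sellke (2025). The reductions below do not depend on it.

**Theorem 1.** Suppose that the parameters lie in the window and $L^\delta\le n\le L^{\theta-\delta}$ for some fixed $\delta>0$. Fix $\gamma\in(0,1)$, and let $\sigma\le3s$ be a positive integer.

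(i) Suppose an attacker scores at least $\beta\sigma$ with probability $p$. For any $q'\le(1-\gamma)q$, one call to it finds an independent set of size $\sigma$ in $\mathbb G(q')$ with probability at least $p-o(1)$. The additional time is $m\cdot\mathrm{poly}(n)$, or $\mathrm{poly}(n)$ if the attacker is local.

(ii) Suppose an algorithm finds an independent set of size $\sigma$ in $\mathbb G((1+\gamma)q)$ with probability $p$. One call to it, with $\mathrm{poly}(n)$ additional time, gives a budget-$k'$ attack of score at least $(1-o(1))\sigma$ with probability at least $p-o(1)$.

The attacker sees every coordinate, so it is not enough that the conflict graph resembles a random graph. We must hide a given graph in correctly distributed data. We do this by letting each edge occupy one feature.

*Proof.* Call a feature *marked* if exactly one pair of targets conflicts in it, and call that pair its *mark*. By symmetry, the marks are independent uniform pairs. By Lemma 3(a), the number of marked features is binomial with mean $(1+o(1))q\binom n2\to\infty$.

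Let $e_1,e_2,\dots$ be independent uniform pairs, and let $N$ be an independent Poisson variable of mean $q'\binom n2$. Then $\{e_1,\dots,e_N\}$ has law $\mathbb G(q')$. We can also generate the sequence from the graph. Give each edge a Poisson($q'$) multiplicity conditioned to be positive, list the copies in random order, and continue with fresh uniform pairs.

(i) Given $G\sim\mathbb G(q')$, generate this sequence. Independently draw a target pool and find its marks for $\rho=R_+$. In the $t$-th marked feature, permute the $n$ values by a permutation chosen uniformly among those that carry the mark to $e_t$.

Given the original pool, the $e_t$ are independent and uniform, so these permutations are independent and uniform. The values in a feature remain exchangeable when it is conditioned to be marked. Hence the new pool has *exactly* the law of $n$ independent points from $\mu^d$.

W.h.p. there are at least $N$ marked features. Then every edge of $G$ is a conflict, so every $R_+$-compatible set is independent in $G$. Draw a training set and run the attacker. With probability at least $p$, one inserted point covers $\sigma$ targets. By Lemma 2, these are $R_+$-compatible outside an event of probability $o(1)$.

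For a local attacker we avoid drawing all $m$ points, using the union sampler of Karp, Luby and Madras (1989). By bisection, find a cube $Q_i$ centered at each $z_i$ with measure in $[L^2/m,2L^2/m]$. Put $M=\sum_i\mu^d(Q_i)$ and make $\mathrm{Bin}(m,M)$ proposals. Each proposal picks $i$ with probability $\mu^d(Q_i)/M$, draws a point from $\mu^d$ restricted to $Q_i$, and keeps it if it lies in no cube of smaller index.

The kept points have exactly the law of the training points in $\bigcup_iQ_i$. W.h.p. there are $O(nL^2)$ proposals and every $Q_i$ contains at least $k$ kept points. This supplies the local attacker's input.

(ii) Take $\rho=R_-$ and $q'=(1+\gamma)q$. List the marks of the given pool, continue with fresh pairs, and let $G$ consist of the first $N$ pairs. Then $G\sim\mathbb G(q')$, and w.h.p. it contains every mark. Let $I$ be the independent set of size $\sigma$ found in $G$.

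The set $I$ depends on the pool only through the marks. By Lemma 3, a feature is unmarked with probability $1-o(1)$. Given that it is unmarked, a specified pair conflicts in it with probability at most $2L^{-c}T_2(2\rho)$. The expected number of such conflicts inside $I$ is therefore $O(\sigma^2qL^{-c})$. This is $o(\sigma)$, because $\sigma q=O(\ln L)$.

Delete one endpoint of each conflict, and insert $k'$ copies of the center of the bounding box of what remains. ∎

For small $\gamma$, a score of $(1+\varepsilon)\beta s$ yields an independent set of size $(1+\varepsilon/2)\ln(nq')/q'$ at $q'=(1-\gamma)q$. So beating half of OPT means beating the greedy independent set.

There is also an unconditional obstruction at the same threshold, for every pool size in the window. *Perturb* an instance by selecting each feature independently with probability $1/s$ and redrawing it in all points. Within a given set of $O(s)$ targets, this creates only $O(\ln\Delta)$ conflicts in expectation.

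**Theorem 2.** Suppose that the parameters lie in the window, and fix $\varepsilon\in(0,1)$. Run any one-point attacker, of any running time, on an instance and on its perturbation with the same random seed. Let $S$ and $S'$ index the targets it covers. Then
$$\Pr\big(|S|,|S'|\ge(1+\varepsilon)s\ \text{ and }\ |S\triangle S'|\le\varepsilon s/4\big)\to0.$$

The proof is in the appendix.

## 4 Proposed Methods

Let $\rho=R_-$. Fix $\varepsilon\in(0,1/3)$, and fix $\zeta\in(0,1)$ with $(2-\zeta)^\alpha>2$. Put
$$w(z)=\sum_{j=1}^d\Pr\big(|z_j-X|>2\rho\big),$$
where the probability is over $X$. A random target has $\mathbb Ew(z)\sim q$. Call $z$ *light* if $w(z)\le(1+\varepsilon)q$ and $\|z\|_\infty\le(2-\zeta)\rho$.

**Algorithm `SCAN`.** Split the pool into $\beta$ nearly equal parts. In each part:

1. Read the targets in order. Keep a target if it is light and conflicts with no target already kept.
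2. Insert $k'$ copies of the center of the bounding box of the kept targets.

Maintaining the bounding box gives running time $O(nd)$. The algorithm never reads the training set.

**Theorem 3.** In the window, w.h.p. $\mathrm{OPT}=(2+o(1))\beta s$, and `SCAN` scores at least $(1-3\varepsilon-o(1))\beta s$.

Splitting the pool changes $s$ by a factor $1+o(1)$, and OPT is at most $\beta$ times the largest coverage of a point. It therefore suffices to treat $\beta=1$. We compute OPT in the appendix.

*Proof for `SCAN`.* Suppose $i$ targets have been kept. Let $f_j$ be the probability that a fresh target conflicts with one of them in feature $j$. Lightness gives
$$\sum_jf_j\le(1+\varepsilon)qi,\qquad f_j\le T_1(\zeta\rho)=o(1).$$
So the fresh target has no conflict with probability $\prod_j(1-f_j)\ge e^{-(1+2\varepsilon)qi}$.

Conditioning on this event multiplies the density of each coordinate by at most $1+o(1)$. The conditional mean of $w$ is thus at most $(1+o(1))q$. The norm condition fails with probability at most $L^{a-(2-\zeta)^\alpha\theta+o(1)}=o(1)$, since $a\le2\theta$. By Markov's inequality, the target is light with conditional probability at least $\varepsilon/3$.

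For $i<(1-3\varepsilon)s$, the expected wait for the next kept target is therefore at most $(3/\varepsilon)\Delta^{1-\varepsilon}$. The total expected wait is at most $(3/\varepsilon)s\Delta^{1-\varepsilon}=o(n)$. Markov's inequality and Lemma 2 finish the proof. ∎

## 5 Consequences for Defense

A norm is *symmetric* if it is invariant under permutations and sign changes of the features. This includes every $\ell_p$ norm, even when $p$ depends on the data.

**Theorem 4.** Let $a>1$ be arbitrary, $b=k'$ and $n\to\infty$. The following hold w.h.p.

(i) Under $\ell_p$ with fixed $p<\infty$, inserting $k'$ copies of the origin scores $(1-o(1))n$.

(ii) The same attack scores at least $(e^{-\lambda}-o(1))n$ under all symmetric norms simultaneously.

(iii) Under $\ell_\infty$, if $n/d\to\infty$, then $\mathrm{OPT}=(e^{-\lambda}+o(1))n$.

Thus, for large pools, $\ell_\infty$ minimizes the limiting fraction of flipped targets among symmetric norms. The proof is in the appendix.

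For Gaussian data, $\theta=2(a-1)$. Substituting $T_1(x)\sim\sqrt{2/\pi}\,e^{-x^2/2}/x$ and $T_2(x)=T_1(x/\sqrt2)$ gives
$$q\sim\tfrac12\big(\pi\ln(d/L)\big)^{3/2}\,\frac{L^4}{d^3},\qquad \lambda\sim\Big(\tfrac\pi2\ln(d/L)\Big)^{1/2}\,\frac{L^2}{d}.$$
At $d=cL^2\sqrt{\ln L}$, the best symmetric norm therefore loses a fraction $\exp(-\sqrt{\pi/2}/c)$ of a large pool.

**Corollary 1.** Consider `Normal` data under $\ell_\infty$, with $n\to\infty$ and, for $4/3<a<2$, with $nq\to\infty$. W.h.p. the attack problem behaves as follows.

| Exponent | OPT | Cost of attacking |
|---|---|---|
| $1<a<4/3$ | $\beta$ | Trivial. |
| $4/3<a<5/3$ | $(2+o(1))\beta s$ | OPT is found in time $m^{1+o(1)}$. |
| $5/3<a<2$ | $(2+o(1))\beta s$ | If Conjecture K holds and $n\le L^{2a-2-\delta}$, the best ratio in time $\mathrm{poly}(m)$ is $1/2$. |
| $a>2$ | $(1-o(1))n$ | The origin suffices. |

*Proof.* Here $q=L^{4-3a+o(1)}$. For $a<4/3$, two targets are $R_+$-compatible with probability $\exp(-L^{\Omega(1)})$, so w.h.p. all regions are disjoint.

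In the next two rows, Theorem 3 gives OPT. For $a<5/3$, trying all $b$-tuples of sets of at most $3s$ targets takes time $n^{O(s)}=m^{o(1)}$ once the radii are known. For $a>5/3$, we have $\mathrm{poly}(m)\le\exp(q^{-(1-\varepsilon)})$ for small $\varepsilon$. Theorem 1(i) then bounds the ratio, and `SCAN` approaches the bound.

For $a>2$, we have $\lambda\to0$, and Theorem 4(ii) applies. ∎

In the third row, replacing $\ell_2$ by $\ell_\infty$ has both effects that VRA ask about. It reduces the optimal score from almost $n$ to $o(n)$. Under Conjecture K, it also denies efficient attackers half of what remains. Rescaling the features extends this to every $a>1$.

**Corollary 2.** Fix $a>1$ and $0<\varepsilon<1-1/a$. Suppose that the features are independent with known continuous distributions, as in both of VRA's benchmarks. There is an $\alpha>1$ for which mapping each feature monotonically to the law $\mu$ and using $\ell_\infty$ has these properties whenever $nq\to\infty$.

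(i) W.h.p. $\mathrm{OPT}=o(n)$.

(ii) If Conjecture K holds and $n\le L^{\theta-\delta}$, every attacker running in time $\exp(d^{1-\varepsilon})$ scores at most $(1/2+o(1))\mathrm{OPT}$ w.h.p.

*Proof.* Choose $\theta\in(a-1,a)$ with $2\theta-a>(1-\varepsilon/2)a$, and set $2^{\alpha-1}=\theta/(a-1)$. The quantile maps put us in the window, so Theorem 3 gives (i).

We have $1/q\ge d^{1-\varepsilon/2}$ and $L=o(d^{1-\varepsilon})$. The attacker and the reduction together thus run within the time allowed by Conjecture K, and Theorem 1(i) gives (ii). The range of $n$ is nonempty for $\delta<a-\theta$. ∎

The exponent in (ii) is essentially optimal. The faces of the influencing regions cut space into a grid of at most $(2n+1)^d$ cells, so exhaustive search takes time $\exp(O(d\ln d))$.

## 6 Related Work

The hardness results of VRA and of Crama, Hansen and Jaumard (1995) concern constructed instances. Centurion et al. (2023) approximate label-flipping attacks on $k$NN. We know of no earlier average-case hardness result for insertion attacks on $k$NN. Garg et al. (2020) use computational hardness as a defense at test time, on a distribution built from cryptographic primitives.

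Points near the mean are known to become hubs in high dimension (Radovanović et al., 2010), and Li et al. (2026) exploit this to poison vector databases. Theorem 4(i) is a simple instance of that phenomenon. The $\ell_\infty$ norm also appears as an extremal case in the Gaussian small-ball estimates of Paouris, Tikhomirov and Valettas (2022).

Closest to Theorem 1 are Friedrich et al. (2023) and Bangachev and Bresler (2023). They show that $\ell_\infty$ geometric graphs on a high-dimensional torus approach Erdős–Rényi graphs. In their setting the coordinates are hidden and the radii are prescribed. Here the coordinates are public and the training set determines the radii.

We borrow several methods from random graph theory. `SCAN` adapts the greedy algorithm of Grimmett and McDiarmid (1975). The computation of OPT follows Frieze (1990) in combining a weak second moment bound with concentration. Theorem 2 uses the overlap gap method of Gamarnik and Sudan (2014) and Rahman and Virág (2017), with the forbidden structure of Wein (2022) and the correlation argument of Huang and Sellke (2025).

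## 7 Conclusions

Maximum independent set, the source of VRA's worst-case reduction, already appears in their random benchmark. Under Conjecture K it costs an efficient attacker a factor of exactly two.

Our results are asymptotic and assume independent features. They do not address the accuracy of $\ell_\infty$ on real data, which VRA found to be poor on raw MNIST. Three questions remain:

1. Does Theorem 1 extend to every polynomial pool size, as Theorem 2 does?
2. Can another norm produce a computational gap larger than two?
3. Does Theorem 4(ii) hold for all norms with an irreducible group of orthogonal symmetries, when the data are Gaussian?

## Appendix A: Additional Proofs

### Proofs of the lemmas from Section 2

*Proof of Lemma 1.* Put $H_i=-\ln T_i$. On $\{|v-w|\ge2\}$, the function $|v|^\alpha+|w|^\alpha$ has minimum 2. By strict convexity, it is attained only at $\pm(1,-1)$. Laplace's principle gives
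$$H_1(x)\sim x^\alpha/\alpha,\qquad H_2(x)\sim x^\alpha/(\kappa\alpha).$$
Since $H_2(R)\sim(a-1)\ln L$, part (a) follows. The minimum is strictly larger if we also require $\max(|v|,|w|)\ge1+\zeta$, which gives (c).

Both $X$ and $X-X'$ have log-concave densities, so the $H_i$ are convex on $[0,\infty)$. Their asymptotics may therefore be differentiated: $H_1'(x)\sim x^{\alpha-1}$ and $H_2'(x)\sim x^{\alpha-1}/\kappa$. The mean value theorem gives (b). ∎

*Proof of Lemma 2.* It suffices to show that each target fails with probability $L^{-\omega(1)}$.

(a) For one training point, the number of features that differ by more than $R_-$ is binomial with mean $\nu=L+\Theta(\eta L)$. It is at most $\sqrt L$ with probability at most $e^{-\nu}(e\nu)^{\sqrt L}$. A union bound over the $e^L$ training points leaves $e^{-\Omega(\eta L)}$.

(b) Let $h(y)=\Pr(|y-X|>R_+)$, so the cube has measure $\prod_j(1-h(z_j))$. The sum $\sum_jh(z_j)$ has mean $dT_2(R_+)$. By Chernoff's bound, it is at most $(1-\eta/(2\kappa))L$ except with probability $e^{-\Omega(\eta^2L)}$.

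Choose $\zeta\in(0,1)$ with $(1-\zeta)^\alpha\kappa>1$. If $|z_j|\le(1-\zeta)R$, then $h(z_j)\le T_1(\zeta R)=L^{-\Omega(1)}$, and so
$$-\ln(1-h(z_j))\le(1+L^{-\Omega(1)})h(z_j).$$

By Lemma 1(a), the expected number of other features is at most $L^{1-2c}$ for some $c\in(0,1/2)$. Except with probability $L^{-\omega(1)}$, there are at most $L^{1-c}$ of them and all have $|z_j|\le\ln L$. Each then has $-\ln(1-h(z_j))=O(\ln^\alpha L)$, for a total of $o(\eta L)$.

Thus the cube has measure at least $e^{\eta L/(3\kappa)}/m$. Another Chernoff bound gives the claim about training points. ∎

*Proof of Lemma 3.* Choose $\zeta\in(0,1)$ with $(1-\zeta)^\alpha\theta>\theta-\delta$, and condition on the specified conflict. By Lemma 1, the following both hold except with probability $L^{-\Omega(1)}$: the two conflicting draws have absolute value at most $(1+\zeta)\rho$, and all other draws have absolute value at most $(1-\zeta)\rho$. Then no other pair conflicts, proving (a).

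By (a) and the union bound, one of the $P$ pairs conflicts with probability $(1-O(L^{-c}))PT_2(2\rho)$. This is at most $L^{-2\delta+o(1)}$. Taking the logarithm of the complementary probability, and decreasing $c$ if needed, gives (b). ∎

### The value of OPT in Theorem 3

Fix $\rho\in\{R_-,R_+\}$, and let $A$ be the largest size of a $\rho$-compatible set. By Lemma 2, it suffices to show that $A=(2+o(1))s$ w.h.p. Write $q_\rho=dT_2(2\rho)\sim q$, and fix a small $\varepsilon>0$.

For $\sigma=\lceil(2+\varepsilon)s\rceil$ we have $\binom n\sigma\le(en/\sigma)^\sigma\le\Delta^\sigma$. By Lemma 3(b), the expected number of compatible $\sigma$-sets is at most
$$\exp\big(\sigma\ln\Delta-(1-o(1))q\sigma^2/2\big)=o(1).$$

Now take $\sigma=\lfloor(2-\varepsilon)s\rfloor$, and let $W$ count the compatible $\sigma$-sets. Two $\sigma$-sets sharing $i$ targets contain $2\binom\sigma2-\binom i2$ distinct pairs. The error in the exponent of Lemma 3(b), summed over features, is $O(L^{-c}q\sigma^2)=o(\sigma)$. Two uniform $\sigma$-sets share $i$ targets with probability at most $\binom\sigma i(\sigma/n)^i$. Hence
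$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le e^{o(\sigma)}\sum_{i=0}^\sigma\binom\sigma i\Big(\frac\sigma n\Big)^ie^{q_\rho i\sigma/2}\le e^{o(\sigma)}\Big(1+\frac\sigma n\Delta^{1-\varepsilon/3}\Big)^\sigma=e^{o(\sigma)},$$
because $\sigma/n\le2\ln\Delta/\Delta$. It follows that $\Pr(A\ge\sigma)\ge e^{-o(\sigma)}$.

Compatibility is inherited by subsets. For the largest size $A$ of a subset of independent points having such a property, Boucheron, Lugosi and Massart (2000) prove
$$\Pr(A\ge\mathbb EA+x)\le e^{-x^2/(2\mathbb EA+2x/3)},\qquad \Pr(A\le\mathbb EA-x)\le e^{-x^2/(2\mathbb EA)}.$$
The first bound forces $\mathbb EA\ge(1-o(1))\sigma$. The second then gives $A\ge(1-o(1))\sigma$ w.h.p. ∎

### Proof of Theorem 2

Call a pair of instances *good* if it satisfies the event in the theorem and both covered sets are $R_+$-compatible and of size at most $3s$. The added conditions hold w.h.p. If the theorem fails, then along a subsequence we can fix a seed for which the pair is good with probability at least a constant $p>0$.

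Repeated perturbation gives a stationary reversible Markov chain of instances. Let $S_t$ be the covered set at time $t$, and let $p_\tau$ be the probability that the first $\tau$ steps are all good. Goodness is symmetric, so conditioning on the middle instance and applying Jensen's inequality gives $p_{2\tau}\ge p_\tau^2$.

Set $K=\lceil8/\varepsilon^2\rceil+1$ and $h=\lceil2s\rceil$. Let $\tau$ be the least power of two that is at least $Kh$. Then $p_\tau\ge p^\tau=e^{-O(s)}$. We obtain a contradiction by showing that $p_\tau\le e^{-\Omega(s\ln\Delta)}$.

Put $t_1=0$ and $N_1=U_1=S_0$. Let $t_{i+1}$ be the first time after $t_i$ with $|S_t\setminus U_i|\ge\varepsilon s/4$. Define
$$N_{i+1}=S_{t_{i+1}}\setminus U_i,\qquad O_{i+1}=S_{t_{i+1}}\cap U_i,\qquad U_{i+1}=U_i\cup N_{i+1}.$$
Along a good path, $|U_i|\le3Ks$ for $i\le K$. For $i\ge2$ we also have
$$\varepsilon s/4\le|N_i|\le\varepsilon s/2,\qquad |O_i|\ge(1+\varepsilon/2)s.$$

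*The covered set must keep moving.* Condition on the history up to $t_i$, with $|U_i|\le3Ks$. In the next $h$ steps at least $d/2$ features are redrawn, except with probability $e^{-\Omega(d)}$. Suppose the path is good and $t_{i+1}>t_i+h$. Then some subset of $U_i$ of size at least $s$ has no conflict in the redrawn features at time $t_i+h$. By Lemma 3(b), this has probability at most
$$2^{3Ks}e^{-(1-o(1))qs^2/4}=e^{-\Omega(s\ln\Delta)}.$$
Since $s\ln\Delta=o(d)$, a good path with $t_K>\tau$ has probability $e^{-\Omega(s\ln\Delta)}$.

*It cannot make $K-1$ such moves.* We take a union bound over the times and sets. There are $e^{O(s)}$ choices of the times and set sizes. Each $N_i$ can be chosen in at most $(en/|N_i|)^{|N_i|}\le\Delta^{|N_i|}$ ways. Given these, the sets $O_i$ can be chosen in $e^{O(s)}$ ways.

For each choice, list the pairs inside $N_1$ at time 0 and the pairs between $N_i$ and $O_i$ at time $t_i$. These are
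$$P=\binom{|N_1|}2+\sum_{i=2}^K|N_i||O_i|$$
distinct pairs of targets, and none may conflict at its listed time.

Condition on when each feature is redrawn. The features are then independent. In each one, the list consists of $P$ distinct pairs among $O(s)$ independent draws. By Lemma 3(b), there is no conflict with probability $e^{-(1-o(1))qP}$.

Writing $|N_1|=xs$, the logarithm of the union bound is at most
$$s\ln\Delta\,\Big(\max_x\big(x-\tfrac{x^2}2\big)-(K-1)\tfrac{\varepsilon^2}8+o(1)\Big)\le-\big(\tfrac12-o(1)\big)s\ln\Delta.$$
Thus $p_\tau\le e^{-\Omega(s\ln\Delta)}$, as required. ∎

### Proof of Theorem 4

We use the standard lower-tail bound for independent copies $Y_1,\dots,Y_d$ of a nonnegative variable $Y$:
$$\Pr\Big(\sum_jY_j\le(1-\varepsilon)d\,\mathbb EY\Big)\le\exp\Big(-\frac{\varepsilon^2d(\mathbb EY)^2}{2\,\mathbb EY^2}\Big).\tag{1}$$

(i) Strict Jensen's inequality gives $\mathbb E|X-X'|^p>\mathbb E|X|^p$. Choose $c$ strictly between the two. A given target has $\|z\|_p^p<cd$ w.h.p. By (1), some training point $x$ has $\|z-x\|_p^p\le cd$ with probability at most $me^{-\Omega(d)}=o(1)$. Markov's inequality shows that only $o(n)$ targets fail to flip.

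(ii) If $\theta<a$, then $\lambda\to\infty$ and there is nothing to prove. Assume $\theta\ge a$. A target has $\|z\|_\infty\le R_-$ with probability $e^{-\lambda}+o(1)$. We show that, outside an event of probability $o(1)$, such a target is closer to the origin than to any training point in every symmetric norm. The law of large numbers and Markov's inequality then give (ii).

For $y\ge0$, let $F_v(y)=\sum_j(|v_j|-y)_+$. The sum of the $\ell$ largest absolute coordinates of $v$ equals $\min_{y\ge0}(\ell y+F_v(y))$. By Ky Fan's dominance theorem, if these sums are strictly smaller for $z$ than for $v$ for every $\ell$, then $\|z\|<\|v\|$ in every symmetric norm.

Take $v=z-x$ for a training point $x$. Lemma 2(a) gives $\|v\|_\infty>R_-\ge\|z\|_\infty$. It therefore suffices to prove
$$F_z(y)<F_v(y)\qquad\text{for all }0\le y<\|v\|_\infty.\tag{2}$$

*Large $y$.* Since $\theta\ge a$, we can fix $\zeta\in(0,1)$ with $dT_1((1-\zeta)R)=o(\sqrt L)$. W.h.p., $z$ has fewer than $\sqrt L$ absolute coordinates above $(1-\zeta)R$, and by assumption none is above $R_-$. Every $v$ has at least $\sqrt L$ absolute coordinates above $R_-$. This proves (2) for $y\ge(1-\zeta)R$.

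*Small $y$.* Let $f_1(y)=\mathbb E(|X|-y)_+$ and $f_2(y)=\mathbb E(|X-X'|-y)_+$. Strict Jensen's inequality gives $f_2>f_1$ on $[0,\infty)$. The tail asymptotics in the proof of Lemma 1 give $f_1(y)/f_2(y+1)=e^{-\Omega(y^\alpha)}$ as $y\to\infty$. By compactness, there is $\gamma\in(0,1)$ with $f_2(y+\gamma)\ge(1+\gamma)f_1(y)$ for all $y\ge0$.

We claim that w.h.p., for every training point and every multiple $y$ of $\gamma$ in $[0,(1-\zeta)R]$,
$$F_z(y)<(1-\gamma/3)\,d\,f_2(y+\gamma)<F_v(y+\gamma).$$
Since $F_z$ and $F_v$ are nonincreasing, this completes (2).

For each fixed $y$, the left inequality fails with probability $o(1)$ by the law of large numbers. By Markov's inequality, that probability is also at most $2f_1(y)/f_2(y+\gamma)$, which is summable over the grid. Dominated convergence shows that the total failure probability is $o(1)$.

For the right inequality, the overshoot of $|X-X'|$ above $y+\gamma$, given that it is positive, is nonnegative and log-concave. Its second moment is thus at most twice its squared mean. By (1) and Lemma 1(a), the failure probability is at most
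$$\exp\big(-\gamma^2dT_2(y+\gamma)/36\big)\le\exp\big(-L^{1+\Omega(1)}\big).$$
A union bound over the $e^L$ training points and the $O(R)$ grid points proves the claim.

(iii) The lower bound is (ii). By Lemma 2, the targets covered by any point lie in a cube of radius $R_+$. Since $\mu$ is symmetric and unimodal, every such cube has measure at most $(1-T_1(R_+))^d=e^{-\lambda}+o(1)$.

Axis-parallel boxes have VC dimension $2d$. When $n/d\to\infty$, uniform convergence therefore shows that w.h.p. no such cube contains more than $(e^{-\lambda}+o(1))n$ targets. With $b=k'$, every flipped target is covered by each inserted point, so the same bound holds for OPT. ∎
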